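# Multi-rank Subspace Change-point Detection: The Minimax Delay up to a Constant in Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sequential detection of a rank-$d$ spike of unknown orientation that emerges in the covariance of a $k$-dimensional Gaussian stream, subject to an average run length of at least $\gamma$. For fixed $k$, the Multi-rank Subspace-CUSUM of Lee et al. (2025) has delay $\mathcal K+O(1/\sqrt{\log\gamma})$ times that of the oracle, where $\mathcal K>1$ for unequal spikes. We show that a mixture CUSUM is minimax up to a bounded number of observations, uniformly over $k=O(\log\gamma)$. When no spike is near its spectral threshold, we give an explicit formula for the minimax delay with the same $O(1)$ error. For distinct spikes a closed-form eigenvalue statistic attains it. We also determine, again up to $O(1)$, the cost of not knowing the rank and the spike strengths.

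## 1 INTRODUCTION

Many monitoring tasks involve a large array of sensors or agents whose readings suddenly begin to move together. A swarm that enters a new formation is one example. The spiked covariance model (Johnstone, 2001) describes such an event as the addition of a low-rank term to an isotropic covariance. The new directions are unknown, so a detector must learn them from the observations on which it bases its alarm.

Lee et al. (2025) proposed the Multi-rank Subspace-CUSUM (MRS-C) for this problem. Their main result, Theorem 4.8, compares its expected detection delay (EDD) with that of the oracle CUSUM $T_C$ at average run length (ARL) $\gamma$. For a fixed dimension $k$ and distinct signal-to-noise ratios $\rho_1,\dots,\rho_d$ with mean $\bar\rho$,

$$
\frac{\mathbb E_0[T^{\rm sub}]}{\mathbb E_0[T_C]}=\mathcal K+O\Big(\frac1{\sqrt{\log\gamma}}\Big),\qquad 
\mathcal K=\frac{\sum_i\{\rho_i-\log(1+\rho_i)\}}{d\{\bar\rho-\log(1+\bar\rho)\}}. \tag{1}
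$$

The constant $\mathcal K$ can be arbitrarily close to $d$. The result does not say how much of this loss is necessary, or what happens when $k$ is comparable to the delay.

This paper makes four contributions.

- We prove that a CUSUM which averages over orientations is minimax up to $O(1)$ observations, uniformly over $k=O(\log\gamma)$ and for arbitrary fixed spikes (Theorem 4.4).
- We compute the minimax delay up to $O(1)$ under a non-criticality condition, allowing tied spikes. For distinct spikes, a closed-form statistic attains it (Theorem 4.5).
- We replace (1) by the best possible efficiency. For fixed $k$ it is $1+C\log\log\gamma/\log\gamma+O(1/\log\gamma)$ with an explicit $C$. It tends to one for $k=o(\log\gamma)$ and to an explicit larger constant for $k$ proportional to $\log\gamma$ (Theorem 4.6).
- We give a parallel procedure that uses neither the rank nor the strengths, and show that its extra delay is optimal up to $O(1)$ (Theorem 5.1).

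In fixed dimension, efficiency tending to one and corrections of order $\log\log\gamma$ are familiar from the general theory of mixture rules. The new point here is that the error stays bounded while the number of unknown parameters grows in proportion to the delay. In that regime the subspace cannot be estimated consistently before the alarm.

### 1.1 Related Work

The CUSUM of Page (1954) is optimal when both distributions are known (Lorden, 1971; Moustakides, 1986). For an unknown parameter of fixed dimension, first-order optimal rules appear in Lorden (1971), Lai (1998) and Xie, Moustakides and Xie (2023). Finer results were obtained by Pollak (1987) and Cao et al. (2017). Siegmund and Yakir (2008) proved a sharp minimax property of the Shiryaev–Roberts rule for composite alternatives in exponential families of fixed dimension.

For spiked covariances, Xie, Xie and Moustakides (2020) treated rank one, and Lee et al. (2025), the closest work to ours, treated general rank. Malinas et al. (2025) let the dimension grow with the estimation window and optimized a plug-in CUSUM over shrinkage estimators. Their delay formula assumes a window, and hence a dimension, of order $o(\sqrt{\log\gamma})$. Bao et al. (2026) monitor linear spectral statistics under a constraint on the false-alarm probability. Neither of these two results gives a lower bound over all stopping rules that accounts for the unknown subspace.

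Our analysis also draws on random matrix theory. The spectral threshold and the fluctuations of outlying eigenvalues are due to Baik, Ben Arous and Péché (2005) and Paul (2007). The exponential order of low-rank spherical integrals, which determines the leading order of our function $F$, was found by Guionnet and Maïda (2005), Guionnet and Husson (2021) and Husson and Ko (2022). Likelihood ratios were studied below the threshold by Onatski, Moreira and Hallin (2014), and locally above it by Dharmawansa, Johnstone and Onatski (2014). Other borrowed techniques are credited where they are used.

## 2 PROBLEM SETUP

We use the emerging subspace model of Lee et al. (2025), with the known noise variance scaled to one. The observations $x_t\in\mathbb R^k$ are independent, and

$$
x_t\sim N(0,I_k)\ \ (t\le\tau),\qquad x_t\sim N(0,\Sigma),\quad \Sigma=I_k+\sum_{i=1}^d\rho_iu_iu_i^T\ \ (t>\tau).
$$

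Here $U=[u_1,\dots,u_d]$ is an unknown orthonormal frame and $\rho_1\ge\dots\ge\rho_d>0$. We write $\mathbb P_\tau$ for this law and $\mathbb P_\infty$ for the law without a change. Throughout,

$$
b=\log\gamma,\qquad \theta_i=\frac{\rho_i}{1+\rho_i}.
$$

The worst-case delay of a stopping time $T$ and the minimax delay are

$$
\mathcal D_\rho(T)=\sup_U\sup_{\tau\ge0}\operatorname{ess\,sup}\mathbb E_\tau[(T-\tau)^+\mid x_1,\dots,x_\tau],\qquad 
\mathcal D^*_\rho=\inf_{\mathbb E_\infty T\ge\gamma}\mathcal D_\rho(T).
$$

For all of our procedures $\mathcal D_\rho(T)$ equals $\mathbb E_0[T]$, the quantity in (1). The tuning of MRS-C in (1) depends on $d$ and $\rho$. We likewise treat them as known until Section 5.

## 3 MIXTURE AND EIGENVALUE CUSUM

### 3.1 Oracle Procedure

For a block $X\in\mathbb R^{k\times n}$ of $n$ consecutive observations, let $S=XX^T$, with eigenvalues $\mu_1\ge\dots\ge\mu_k$. The log-likelihood ratio of the block is

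$$
\frac12\sum_{i=1}^d\{\theta_iu_i^TSu_i+n\log(1-\theta_i)\}.
$$

The oracle $T_C$ knows $U$ and thresholds the maximum of this quantity over the blocks ending at the current time. At ARL $\gamma$ it satisfies (Tartakovsky, Nikiforov and Basseville, 2014)

$$
\mathbb E_0[T_C]=\frac b{\mathcal I}+O(1),\qquad \mathcal I=\frac12\sum_{i=1}^d\{\rho_i-\log(1+\rho_i)\}. \tag{2}
$$

### 3.2 Procedures for an Unknown Subspace

For $\vartheta\in(0,1)^j$, let

$$
Y_n(\vartheta)=\log\int\exp\Big\{\frac12\sum_{i=1}^j\vartheta_iu_i^TSu_i\Big\}\,dU+\frac n2\sum_{i=1}^j\log(1-\vartheta_i),
$$

where $dU$ is the uniform probability on orthonormal $j$-frames. This depends only on $n$ and the eigenvalues of $S$. We abbreviate $Y_n=Y_n(\theta_1,\dots,\theta_d)$.

A closed-form substitute for the integral is built from the scores

$$
\begin{aligned}
\ell_i(x)={}&\frac{x\mu_i}2+\frac n2\log(1-x)+\log\frac{\Gamma(\frac{k-i+1}2)}{\sqrt\pi}\\
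&-\frac12\sum_{j>i}\log\frac{x(\mu_i-\mu_j)}2+\log\Big(1-\sum_{j>i}\frac1{x(\mu_i-\mu_j)}\Big).
\end{aligned}
$$

We set $\ell_i(x)=-\infty$ if $\mu_i=\mu_{i+1}$ or if the last argument is not positive.

**Lemma 3.1 (Eigenvalue bound).** *For every block, every $j<k$ and every $\vartheta\in(0,1)^j$, we have $\sum_{i\le j}\ell_i(\vartheta_i)\le Y_n(\vartheta)$.*

Given a block statistic $\Psi_n$, with $\Psi_0=0$, and a window $w\le\infty$, define

$$
T[\Psi]=\inf\Big\{t:\max_{1\le n\le\min(t,w)}\Psi_n(x_{t-n+1},\dots,x_t)\ge b\Big\}.
$$

The *mixture CUSUM* is $T^{\rm mix}=T[Y]$. The *eigenvalue CUSUM* is $T^{\rm eig}=T[\sum_{i\le r}\ell_i(\theta_i)]$, where $r\le d$ is specified in Section 4.1. Neither needs a simulated threshold.

**Lemma 3.2 (ARL and EDD).** *Suppose $\Psi_n$ depends only on $n$ and the eigenvalues of $S$, and $e^{\Psi_n}\le\sum_\vartheta\pi(\vartheta)e^{Y_n(\vartheta)}$ for fixed weights of total mass at most one. Then $\mathbb E_\infty T[\Psi]\ge\gamma$, and for every integer $1\le w'\le w$,*

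$$
\mathcal D_\rho(T[\Psi])=\mathbb E_0T[\Psi]\le\frac{\sum_{n=0}^{w'-1}\mathbb P_0(\Psi_n<b)}{\mathbb P_0(\Psi_{w'}\ge b)}. \tag{3}
$$

## 4 THEORETICAL ANALYSIS

We first describe how much evidence a post-change block carries, and then convert this into delays. All limits are taken as $\gamma\to\infty$. Proofs are in Appendix A.

**Assumption 4.1.** The rank $d$ and the strengths $\rho$ are fixed, and $d<k\le\kappa\log\gamma$ for a fixed $\kappa<\infty$.

### 4.1 Information in a Block

For $n\rho^2>m$, define

$$
f(n;m,\rho)=\frac12\Big[n\rho-\frac m\rho-n\log\frac{(1+\rho)n\rho}{n\rho+m}-m\log\frac{\rho(n\rho+m)}{m(1+\rho)}\Big],
$$

and let $f=0$ otherwise. Then $f$ is continuous, and for $n\rho^2>m$,

$$
\partial_nf=\tfrac12(\beta-1-\log\beta),\qquad \beta=\frac{(1+\rho)n\rho}{n\rho+m}\in(1,1+\rho). \tag{4}
$$

Thus a spike starts to contribute after $m/\rho^2$ observations, and its rate then rises toward the oracle rate. Define $F$, $n^*$ and $\mathcal I^*$ by

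$$
F(n)=\sum_{i=1}^df(n;k-i,\rho_i),\qquad F(n^*)=\log\gamma,\qquad \mathcal I^*=F'(n^*). \tag{5}
$$

By (4), $(k-d)/\rho_1^2+b/\mathcal I\le n^*\le Cb$. Hence $n^*\asymp b$, $\mathcal I^*\asymp1$ and $n^*\rho_1^2-k\ge cn^*$ for large $\gamma$. Our explicit formula needs the other spikes to avoid the threshold as well, on either side.

**Assumption 4.2 (Non-criticality).** For a fixed $\eta>0$, we have $|n^*\rho_i^2-k|\ge\eta n^*$ for all $i$.

This holds automatically if all spikes are equal. It also holds if $k\le\rho_d^2b/(2\mathcal I)$, which includes the setting of (1). If $k/b\to\kappa_0$, it excludes at most $d-1$ values of $\kappa_0$, because $\lim n^*/k$ is strictly decreasing in $\kappa_0$.

Let $r$ be the number of spikes with $n^*\rho_i^2>k$. Let $q$ be the number of pairs $i<j\le r$ with $\rho_i=\rho_j$. Let $\mathcal N$ be the set of integers in $[(1-\varepsilon)n^*,(1+\varepsilon)n^*]$. Here $\varepsilon>0$ is fixed and so small that, on this interval, each $n\rho_i^2-k$ keeps its sign and has absolute value at least $\eta n/2$.

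**Lemma 4.3 (Post-change expansion).** *Under Assumptions 4.1 and 4.2, let $n\in\mathcal N$, $m=k-d$ and*

$$
\varsigma_n^2=\sum_{i\le r}\frac{(n\rho_i^2-m)^3}{2\rho_i^2(n\rho_i+m)^2}.
$$

*Under $\mathbb P_0$ there is a standard normal variable $\xi$ such that, for every $p<\infty$,*

$$
\big\|Y_n-F(n)-\tfrac q2\log n-\varsigma_n\xi\big\|_{L^p}\le C_p. \tag{6}
$$

*If $q=0$ and $\vartheta\in(0,1)^r$ satisfies $\vartheta_i=\theta_i+O(n^{-1/2})$, then (6) also holds for $Y_n(\vartheta)$. In that case $\sum_{i\le r}\ell_i(\vartheta_i)\ge Y_n(\vartheta)-C$ with probability $1-O(b^{-2})$.*

### 4.2 Minimax EDD and Oracle-relative Efficiency

From now on the window satisfies $C_0\log\gamma\le w\le\infty$, for a sufficiently large constant $C_0$. All error terms are uniform in $k$.

**Theorem 4.4 (Bounded excess delay).** *Under Assumption 4.1, $\mathbb E_\infty[T^{\rm mix}]\ge\gamma$ and*

$$
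\mathbb E_0[T^{\rm mix}]=\mathcal D_\rho(T^{\rm mix})=\mathcal D_\rho^*+O(1).
$$

**Theorem 4.5 (Minimax delay).** *Under Assumptions 4.1 and 4.2,*

$$
\mathcal D^*_\rho=n^*-\frac{q\log\log\gamma}{2\mathcal I^*}+O(1). \tag{7}
$$

*Moreover $\mathbb E_\infty[T^{\rm eig}]\ge\gamma$, and if $q=0$ then $\mathbb E_0[T^{\rm eig}]=\mathcal D_\rho(T^{\rm eig})=n^*+O(1)$.*

In particular, for distinct spikes, ignoring the $d-r$ weakest ones costs only a bounded number of observations.

**Theorem 4.6 (Oracle-relative efficiency).** *Under Assumptions 4.1 and 4.2, let $T=T^{\rm mix}$, or $T=T^{\rm eig}$ if $q=0$. Then*

$$
\frac{\mathbb E_0[T]}{\mathbb E_0[T_C]}=\frac{\mathcal I}{\log\gamma}\Big(n^*-\frac{q\log\log\gamma}{2\mathcal I^*}\Big)+O\Big(\frac1{\log\gamma}\Big).
$$

*For no rule $T'$ with ARL at least $\gamma$ is $\mathcal D_\rho(T')/\mathbb E_0[T_C]$ smaller by more than $O(1/\log\gamma)$. The ratio takes the following forms.*

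1. *For fixed $k$, it equals*
$$1+\frac{kd-d(d+1)/2-q}{2}\cdot\frac{\log\log\gamma}{\log\gamma}+O\Big(\frac1{\log\gamma}\Big).$$
2. *If $k\to\infty$ and $k=o(\log\gamma)$, it equals*
$$1+(1+o(1))\frac{kd}{2\log\gamma}\log\frac{\log\gamma}k.$$
3. *If $k/\log\gamma\to\kappa_0>0$, it tends to $\mathcal Ix>1$, where $x$ solves $\sum_if(x;\kappa_0,\rho_i)=1$.*

Part 1 covers the setting of (1). It shows that neither the factor $\mathcal K$ nor the remainder $1/\sqrt{\log\gamma}$ is intrinsic to the problem. Part 3 identifies a loss that is intrinsic. For example, if $d=1$, $\rho_1=1$ and $k\sim\log\gamma$, the minimax delay is about twice the oracle delay.

## 5 PARALLEL PROCEDURE FOR UNKNOWN RANK AND STRENGTHS

When $d$ and $\rho$ are unknown, we run all ranks and a grid of strengths in parallel. The search separates across eigenvalues. Let $M=\lceil\sqrt b\,\rceil$ and define $T^{\rm par}=T[\Psi]$ with

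$$
\Psi_n=\max_{1\le j<k}\ \sum_{i=1}^j\Big\{\max_{1\le l<M}\ell_i(l/M)-\log(2M)\Big\}.
$$

With $w=\infty$, this rule depends only on $k$ and $\gamma$.

**Theorem 5.1 (Cost of adaptation).** *We have $\mathbb E_\infty[T^{\rm par}]\ge\gamma$. If Assumptions 4.1 and 4.2 hold and the spikes are distinct, then*

$$
\mathcal D_\rho(T^{\rm par})\le n^*+\frac{r\log\log\gamma}{2\mathcal I^*}+O(1).
$$

*Conversely, fix a sufficiently small $\delta>0$. Let $\mathcal R$ be the set of vectors obtained from $\rho$ by moving each of its first $r$ entries by at most $\delta$. The upper bound holds uniformly on $\mathcal R$, and for every $T$ with $\mathbb E_\infty T\ge\gamma$ there is $\rho'\in\mathcal R$ such that*

$$
\mathcal D_{\rho'}(T)\ge n^*(\rho')+\frac{r\log\log\gamma}{2\mathcal I^*(\rho')}-C,
$$

*where $C$ does not depend on $T$, $k$ or $\gamma$.*

Only the $r$ spikes above the threshold contribute to this cost.

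## 6 CONCLUSION

We have determined the minimax delay for an emerging subspace up to a bounded number of observations, from fixed dimension to dimension proportional to $\log\gamma$. The gain over MRS-C has a computational price: the closed-form rules need up to $w$ eigenvalue computations per observation, where MRS-C needs one. Our delay results are asymptotic, and we have not evaluated the constants in the error terms. Two cases remain open: the explicit expansion when a weaker spike is critical, where Theorem 4.4 still applies, and dimensions much larger than $\log\gamma$.

## A PROOFS

Constants $c,C$ may depend on $d,\rho,\kappa,\eta$ and on fixed auxiliary parameters, but not on $k$, $\gamma$ or $T$. In asymptotic statements $\gamma$ is large and $n\asymp b$. An event is *negligible* if its probability is $O(b^{-a})$ for every $a$. We write $V=O_*(x)$ if, after a negligible event is removed, $\|V\|_{L^p}\le C_px$ for every $p<\infty$.

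We use Gaussian concentration for Lipschitz functions and the following published facts.

- An $m\times n$ standard Gaussian matrix $Z$ satisfies $\mathbb P(\|Z\|>\sqrt n+\sqrt m+x)\le e^{-x^2/2}$. Its smallest singular value has mean at least $|\sqrt n-\sqrt m|$ (Davidson and Szarek, 2001).
- For independent standard Gaussian vectors $g,g'$, both $g^TAg-\operatorname{tr}A$ and $g^TAg'$ have $L^p$ norm at most $C_p\|A\|_F$.
- For a Gaussian measure $P$, convex sets $A,B$ and $0\le\lambda\le1$, we have $\Phi^{-1}(P(\lambda A+(1-\lambda)B))\ge\lambda\Phi^{-1}(P(A))+(1-\lambda)\Phi^{-1}(P(B))$ (Ehrhard, 1983).
- A sum of independent centered variables $V_j$ with total variance one is within $C_p(\sum_j\mathbb E|V_j|^{p+2})^{1/p}$ of $N(0,1)$ in the transport distance $W_p$, for each $p\ge1$ (Bobkov, 2018).

### A.1 Non-asymptotic bounds

**Proof of Lemma 3.1.** We use interlacing, as in Guionnet and Husson (2021). Given $u_1$, the other columns form a uniform frame in $u_1^\perp$. The eigenvalues of the compression of $S$ to $u_1^\perp$ are at least $\mu_2,\dots,\mu_k$, and the integral is increasing in the eigenvalues. By induction, the integral in $Y_n(\vartheta)$ is at least $\prod_iJ_i$, where

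$$
J_i=\mathbb E\exp\Big(\frac{\vartheta_i}2\sum_{l\ge i}\mu_lv_l^2\Big)
$$

and $(v_i,\dots,v_k)$ is uniform on the unit sphere.

The vector $v=(v_l)_{l>i}$ has density $\Gamma(\frac{k-i+1}2)\pi^{-(k-i+1)/2}(1-|v|^2)^{-1/2}$ on the unit ball. Dropping the last factor gives

$$
J_i\ge\frac{\Gamma(\frac{k-i+1}2)}{\sqrt\pi}\,e^{\vartheta_i\mu_i/2}\prod_{l>i}\Big(\frac{\vartheta_i(\mu_i-\mu_l)}2\Big)^{-1/2}\mathbb P(|g|^2<1),
$$

where the $g_l$ are independent centered Gaussians with variances $1/\{\vartheta_i(\mu_i-\mu_l)\}$. Finally, $\mathbb P(|g|^2<1)\ge1-\mathbb E|g|^2$. ∎

**Proof of Lemma 3.2.** The ARL bound is the usual Shiryaev–Roberts argument (Pollak, 1987). Rescale $\pi$ to mass one, and let $R_t$ be the sum of the $\pi$-mixture likelihood ratios of all blocks ending at $t$. Under $\mathbb P_\infty$, $R_t-t$ is a martingale, and $R_T\ge\gamma$ on $\{T<\infty\}$. Hence $\mathbb E_\infty(T\wedge t)\ge\gamma\,\mathbb P_\infty(T\le t)$ for all $t$, which implies $\mathbb E_\infty T\ge\gamma$.

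Restarting the rule at $\tau$ can only postpone the alarm, and the law of $T$ under $\mathbb P_0$ does not depend on $U$. Thus $\mathcal D_\rho(T)=\mathbb E_0T$. Independence of disjoint blocks gives

$$
\mathbb P_0(T>jw'+n)\le\mathbb P_0(\Psi_{w'}<b)^j\,\mathbb P_0(\Psi_n<b),\qquad 0\le n<w'.
$$

Summing over $j$ and $n$ proves (3). ∎

### A.2 Sample eigenvalues

Under $\mathbb P_0$ we may take $u_i$ to be the $i$th coordinate vector. The first $d$ rows of $X$ then form a matrix $X_1$ with rows $\sqrt{1+\rho_i}\,g_i^T$. The other $m=k-d$ rows form a matrix $Z$. The $g_i$ and $Z$ are independent and standard Gaussian. Put $R(z)=(z-Z^TZ)^{-1}$ and

$$
z(t)=(1+t)\Big(n+\frac mt\Big),\qquad s(t)=\frac m{nt+m},\qquad a(t)=\frac1{(1+t)^2z'(t)},
$$

$$
h_m(t)=\frac mt+n\log\frac{nt}{nt+m}+m\log(nt+m).
$$

Call $t>0$ *admissible* if $t\le C$ and $nt^2-m\ge cn$. For such $t$ we have $z'(t)\asymp n$ and

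$$
z(t)-(\sqrt n+\sqrt m)^2=\big(\sqrt{nt}-\sqrt{m/t}\big)^2\asymp n .
$$

The next lemma is a Marchenko–Pastur estimate. We prove it because we need it uniformly over $1\le m\le Cn$.

**Lemma A.1.** *For admissible $t$ and $z=z(t)$,*

$$
\operatorname{tr}(z-ZZ^T)^{-1}=s(t)+O_*(n^{-1}),\qquad \log\det(z-ZZ^T)=h_m(t)+O_*(1),
$$

$$
\operatorname{tr}R(z)=(1+t)^{-1}+O_*(n^{-1}),\qquad \operatorname{tr}R(z)^2=a(t)+O_*(n^{-3/2}).
$$

*Proof.* Choose a small fixed $\epsilon>0$ such that $\bar\nu=(\sqrt n+\sqrt m+2\epsilon\sqrt n)^2\le z(t)-cn$. Let $\nu_1,\dots,\nu_m$ be the eigenvalues of $ZZ^T$. For $u\ge t$ and $z=z(u)$, set

$$
\tilde s=\sum_j\frac1{z-\min(\nu_j,\bar\nu)}.
$$

This is a $Cn/z^2$-Lipschitz function of $Z$, so $\|\tilde s-\mathbb E\tilde s\|_{L^p}\le C_pn/z^2$.

Let $\chi\in[0,1]$ be a 1-Lipschitz function of $\|Z\|$ that vanishes above $\sqrt{\bar\nu}$ and equals one below $\sqrt{\bar\nu}-\epsilon\sqrt n$. Write $G=(z-ZZ^T)^{-1}$, so that $\operatorname{tr}Z^TGZ=z\operatorname{tr}G-m$. Gaussian integration by parts in $\mathbb E[\chi\operatorname{tr}Z^TGZ]$ gives

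$$
\mathbb E[\chi P(\operatorname{tr}G)]=-\mathbb E[\chi\|GZ\|_F^2]-\mathbb E\langle\nabla\chi,GZ\rangle=O(n/z),
$$

where

$$
P(y)=zy^2-(z-n+m)y+m=z\,\big(y-s(u)\big)\Big(y-\frac u{1+u}\Big).
$$

We have $\tilde s=\operatorname{tr}G$ where $\chi>0$, while $P(\tilde s)=O(n^2/z)$ everywhere and $\mathbb P(\chi<1)\le e^{-cn}$. Together with the variance bound, this yields $P(\mathbb E\tilde s)=O(n/z)$.

The roots of $P$ are at least $c$ apart, so $\mathbb E\tilde s$ is within $Cn/z^2$ of one of them. It is continuous in $u$ and tends to zero as $u\to\infty$, so that root is $s(u)$. Therefore

$$
\|\tilde s-s(u)\|_{L^p}\le C_pn/z(u)^2,\qquad u\ge t.
$$

The first claim is the case $u=t$. The second follows by integrating over $z\in[z(t),\infty)$, since $h_m'=sz'$ and $h_m(u)-m\log z(u)\to0$. The third follows from $\operatorname{tr}R=\operatorname{tr}G+(n-m)/z$. For the fourth, take the difference quotient of the third between $t$ and $t+n^{-1/2}$, and use $\operatorname{tr}R^3=O_*(n^{-2})$. ∎

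**Lemma A.2.**

*(a) If $k\le Cn$ and $n\rho_1^2-k\ge cn$, then outside a negligible event the leading unit eigenvector $v$ of $S$ satisfies $v^T\Sigma v\ge1+c'$.*

*(b) Let $n\in\mathcal N$. Outside a negligible event, $\mu_1\le Cn$ and $\mu_r-\max(\mu_{r+1},\|Z\|^2)\ge cn$. For $i\le r$, the deviation $\delta_i=\mu_i-z(\rho_i)$ is $O_*(\sqrt n)$. There are independent standard normal variables $\xi_1,\dots,\xi_r$ such that, for each maximal set $\mathcal C\subset\{1,\dots,r\}$ of equal spikes,*

$$
\sum_{i\in\mathcal C}\delta_i=\sum_{i\in\mathcal C}\sqrt{2/a(\rho_i)}\;\xi_i+O_*(1).
$$

*Proof.* We use the standard reduction to a $d\times d$ matrix (Paul, 2007; Benaych-Georges and Nadakuditi, 2011). For $z>\|Z\|^2$, let $H(z)=X_1R(z)X_1^T$. The matrix $X^TX-z$ is congruent to $R^{1/2}X_1^TX_1R^{1/2}-I$. Hence the number of $\mu_j$ above $z$ equals the number of eigenvalues of $H(z)$ above one. For admissible $t$, Lemma A.1 and the bound on quadratic forms give

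$$
H(z(t))=\operatorname{diag}\Big(\frac{1+\rho_j}{1+t}\Big)+O_*(n^{-1/2}). \tag{A.1}
$$

For (a), take $t$ slightly below $\rho_1$. Outside a negligible event we obtain $\mu_1>z(t)$, and so $\sqrt{\mu_1}\ge\|Z\|+c\sqrt n$. Since $\sqrt{\mu_1}=|X^Tv|\le\|X_1\||U^Tv|+\|Z\|$, it follows that $|U^Tv|\ge c$.

For (b), apply (A.1) at $t=\rho_i\pm\epsilon$ and $t=\rho_r-2\epsilon$, with $\epsilon$ small and fixed. Outside a negligible event,

$$
z(\rho_i-\epsilon)<\mu_i\le z(\rho_i+\epsilon)\quad(i\le r),\qquad \mu_{r+1}\le z(\rho_r-2\epsilon).
$$

On the intervals containing $\mu_1,\dots,\mu_r$ we have $H'\preceq-(c/n)I$ and $\|H''\|\le C/n^2$. The $i$th eigenvalue of $H$ equals one at $\mu_i$ and equals $1+O_*(n^{-1/2})$ at $z(\rho_i)$. Therefore $\delta_i=O_*(\sqrt n)$.

Now let $t$ be the common strength on $\mathcal C$, and let $R=R(z(t))$. For $j,l\in\mathcal C$, put $Q_{jl}=g_j^TRg_l-\mathbf 1\{j=l\}\operatorname{tr}R$. By Taylor's formula and Lemma A.1, for $i\in\mathcal C$ the $\mathcal C\times\mathcal C$ block of $H(\mu_i)$ is

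$$
I+(1+t)\{Q-a(t)\delta_iI\}+O_*(n^{-1}).
$$

The spectrum of the complementary block is at distance at least $c$ from one, and the off-diagonal block is $O_*(n^{-1/2})$. By the Schur complement formula, deleting the off-diagonal block moves the eigenvalues near one by $O_*(n^{-1})$. Thus the numbers $a(t)\delta_i$, $i\in\mathcal C$, are the ordered eigenvalues of $Q$ up to $O_*(n^{-1})$. Summing,

$$
a(t)\sum_{i\in\mathcal C}\delta_i=\sum_{i\in\mathcal C}Q_{ii}+O_*(n^{-1}).
$$

Given $Z$, the variables $Q_{ii}$, $i\le r$, are independent. Outside a negligible set of $Z$, each is a sum of $n$ independent centered $\chi_1^2$ variables with weights of order $1/n$. Bobkov's bound and the conditional quantile coupling give

$$
Q_{ii}=(2\operatorname{tr}R^2)^{1/2}\xi_i+O_*(n^{-1})=\sqrt{2a(t)}\,\xi_i+O_*(n^{-1}).
$$

Dividing by $a(t)\asymp1/n$ finishes the proof. ∎

### A.3 The mixture likelihood ratio

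The first lemma is deterministic and handles the spikes above the threshold.

**Lemma A.3.** *Let $r<k\le Cn$, $\mu_1\le Cn$, $\mu_r-\mu_{r+1}\ge cn$ and $1>\vartheta_1\ge\dots\ge\vartheta_r$. Assume that*

- *for each $i<r$, either $\vartheta_i=\vartheta_{i+1}$, or both $\vartheta_i-\vartheta_{i+1}\ge c$ and $\mu_i-\mu_{i+1}\ge cn$;*
- *for each $i\le r$, $\sum_{j>r}(\mu_i-\mu_j)^{-1}\le\vartheta_i-c$.*

*If $\vartheta$ has $q$ tied pairs, then $Y_n(\vartheta)=\sum_{i\le r}\tilde\ell_i(\vartheta_i)+\frac q2\log n+O(1)$, where*

$$
\begin{aligned}
\tilde\ell_i(x)={}&\frac{x\mu_i}2+\frac n2\log(1-x)+\log\Gamma\Big(\frac{k-i+1}2\Big)-\frac{k-i}2\log\frac x2\\
&-\frac12\sum_{j>r}\log(\mu_i-\mu_j)-\frac{r-i}2\log n .
\end{aligned}
$$

*Proof.* Take $S$ diagonal. Let $\Theta=\operatorname{diag}(\vartheta)$, $D=\operatorname{diag}(\mu_1,\dots,\mu_r)$ and $J(M)=\int\exp\{\frac12\operatorname{tr}(MU^TSU)\}\,dU$.

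*Step 1: passing to a Euclidean integral.* In the polar coordinates $W=UM^{1/2}$ on $\mathbb R^{k\times r}$, Lebesgue measure is $\omega(M)\,dM\,dU$, where

$$
\omega(M)=\frac{c_r\,\pi^{kr/2}(\det M)^{(k-r-1)/2}}{\prod_{i\le r}\Gamma(\frac{k-i+1}2)}.
$$

On the ball $\|M-\Theta\|_F\le1/n$ we have $J(M)\asymp J(\Theta)$ and $\omega(M)\asymp\omega(\Theta)$, because $\mu_1\le Cn$ and $k\le Cn$. Hence

$$
J(\Theta)\asymp\frac{n^{r(r+1)/2}}{\omega(\Theta)}\int_{\|W^TW-\Theta\|_F\le1/n}e^{\operatorname{tr}(W^TSW)/2}\,dW .
$$

Write $W=\binom ABO$, where $A$ is $r\times r$ lower triangular with positive diagonal and $O$ is orthogonal. Then $dW=c_r'\prod_iA_{ii}^{r-i}\,dA\,dB\,dO$. On the domain of integration,

$$
\operatorname{tr}W^TSW=\operatorname{tr}(DO\Theta O^T)-\sum_{i<j\le r}(\mu_i-\mu_j)A_{ji}^2-\sum_{i\le r<j}(\mu_i-\mu_j)B_{ji}^2+O(1).
$$

Regard the $B_{ji}$ as independent $N(0,(\mu_i-\mu_j)^{-1})$ variables. We obtain

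$$
J(\Theta)\asymp\frac{e^{\operatorname{tr}(D\Theta)/2}}{\omega(\Theta)}\prod_{i\le r<j}\Big(\frac{2\pi}{\mu_i-\mu_j}\Big)^{1/2}\int e^{-\operatorname{tr}D(\Theta-O\Theta O^T)/2}\;\mathbb E_BK(O,B)\,dO, \tag{A.2}
$$

where

$$
K(O,B)=n^{r(r+1)/2}\int_{\|A^TA+B^TB-O\Theta O^T\|_F\le1/n}e^{-\frac12\sum_{i<j\le r}(\mu_i-\mu_j)A_{ji}^2}\prod_iA_{ii}^{r-i}\,dA .
$$

*Step 2: the rotation.* Let $\Delta=\|O\Theta O^T-\Theta\|_F$. The partial sums $\Delta_l=\sum_{i\le l}(\Theta-O\Theta O^T)_{ii}$ are nonnegative by Ky Fan's inequality. Summation by parts gives

$$
\operatorname{tr}D(\Theta-O\Theta O^T)=\sum_{l<r}(\mu_l-\mu_{l+1})\Delta_l,\qquad \Delta^2=2\sum_{l<r}(\vartheta_l-\vartheta_{l+1})\Delta_l .
$$

Also $\Delta^2=\sum_{i,j}O_{ij}^2(\vartheta_i-\vartheta_j)^2$, so $|(\Theta-O\Theta O^T)_{ii}|\le\sum_jO_{ij}^2|\vartheta_i-\vartheta_j|\le C\Delta^2$. These facts show that

$$
\operatorname{tr}D(\Theta-O\Theta O^T)\asymp n\Delta^2 .
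$$

Moreover, $\Delta$ is comparable to the distance from $O$ to the subgroup commuting with $\Theta$. That subgroup has codimension $\bar q=r(r-1)/2-q$. So $\{\Delta\le x\}$ has measure of order $x^{\bar q}$ for $0<x\le1$.

*Step 3: the integral in (A.2) has order $n^{-\bar q/2}$.* The matrix $\mathbb EB^TB$ is diagonal and at most $\Theta-cI$. The entries of $B^TB$ have variance $O(1/n)$. By Bernstein's inequality, they deviate from their means by a fixed amount with exponentially small probability. The map $A\mapsto A^TA$ is a diffeomorphism onto the positive definite matrices.

Consequently $K\le C$ when both $\Delta$ and $\|B^TB-\mathbb EB^TB\|$ are at most $c/4$. Everywhere else $K\le Cn^{r(r+1)/2}$, and that region has exponentially small weight. With Step 2, this gives the upper bound.

For the lower bound, restrict to $\Delta\le n^{-1/2}$ and $\|B^TB-\mathbb EB^TB\|\le Cn^{-1/2}$. The second condition has probability at least $1/2$ when $C$ is large. Every $A$ in the domain of $K$ is then within $O(n^{-1/2})$ of the diagonal matrix $(\Theta-\mathbb EB^TB)^{1/2}$. Hence $K$ is bounded below, as required.

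Substituting $n^{-\bar q/2}$ into (A.2) and taking logarithms proves the lemma. ∎

The spikes below the threshold are handled by the conditioned second moment method (see Perry et al., 2018). Let $P^{(j)}$ be the law of $n$ observations with spikes $\rho_1,\dots,\rho_j$ and a uniformly random frame.

**Lemma A.4.** *If $0\le j<d$ and $n\rho_{j+1}^2\le(1-\epsilon)k$ for a fixed $\epsilon>0$, then every event $E$ satisfies*

$$
P^{(d)}(E)\le C\,P^{(j)}(E)^{1/2}+Ce^{-cn}.
$$

*Proof.* Condition on $u_1,\dots,u_j$ and on the components of the data along them. These have the same law under both measures. Under $P^{(j)}$ the remaining $(k-j)\times n$ matrix is standard Gaussian. Under $P^{(d)}$ it is shifted by $V\Lambda^{1/2}G^T$. Here $l=d-j$, $V$ is a uniform $l$-frame, $\Lambda=\operatorname{diag}(\rho_{j+1},\dots,\rho_d)$, and $G$ is an $n\times l$ standard Gaussian matrix.

Discard the event $\|G\|^2>(1+\epsilon/2)n$, whose probability is at most $Ce^{-cn}$. The density of the remaining measure with respect to the standard Gaussian has second moment at most

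$$
\mathbb E\big[\exp\langle V,V'\Lambda^{1/2}G'^TG\Lambda^{1/2}\rangle\,;\ \|G'\|^2\le(1+\epsilon/2)n\big],
$$

where primes denote independent copies.

Realize $V$ as the polar factor of a standard Gaussian matrix $W$. By invariance $\mathbb E[W\mid V]=\alpha V$ for a scalar $\alpha\ge\sqrt{k-j}-\sqrt l$. Jensen's inequality then gives $\mathbb Ee^{\langle V,A\rangle}\le e^{\|A\|_F^2/(2\alpha^2)}$ for every $A$. Integrating first over $V$ and then over $G$ bounds the second moment by

$$
\big\{1-\rho_{j+1}^2(1+\epsilon/2)n/\alpha^2\big\}^{-l^2/2}\le C .
$$

Apply the Cauchy–Schwarz inequality, and remove the conditioning by Jensen's inequality. ∎

**Proof of Lemma 4.3.** Fix $i\le r$ and work outside the negligible events of Lemma A.2. The matrix $ZZ^T$ is a principal submatrix of $S$ of codimension $d$. Interlacing therefore gives $\sum_{j>r}\phi(\mu_j)=\operatorname{tr}\phi(ZZ^T)+O(1)$ for every $\phi$ that is monotone and bounded on $[0,\max(\mu_{r+1},\|Z\|^2)]$.

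Apply this to $\phi(x)=n/(\mu_i-x)$ and to $\phi(x)=\log\{(\mu_i-x)/n\}$. Expanding around $z(\rho_i)$ and using Lemma A.1, we get

$$
\sum_{j>r}\frac1{\mu_i-\mu_j}=s(\rho_i)+O_*(n^{-1/2}),
$$

$$
\sum_{j>r}\log(\mu_i-\mu_j)+(r-i)\log n=h_{k-i}(\rho_i)+s(\rho_i)\delta_i+O_*(1).
$$

The second line uses $\partial_mh_m=\log n+O(1)$. Since

$$
\theta_i-s(\rho_i)=\frac{n\rho_i^2-m}{(1+\rho_i)(n\rho_i+m)}\ge c,
$$

Lemma A.3 applies to $(\theta_1,\dots,\theta_r)$ outside a negligible event.

We have $\theta_iz(\rho_i)=n\rho_i+m$, and $\log\Gamma(\frac{x+1}2)=\frac x2\log\frac x2-\frac x2+O(1)$ for $x\ge1$. Substitution into $\tilde\ell_i$ gives

$$
\tilde\ell_i(\theta_i)=f(n;k-i,\rho_i)+\tfrac12\{\theta_i-s(\rho_i)\}\delta_i+O_*(1).
$$

The terms of $F(n)$ with $i>r$ vanish, and $\sum_{i\le r}\{\theta_i-s(\rho_i)\}^2/\{2a(\rho_i)\}=\varsigma_n^2$. Lemma A.2(b) now yields (6) for $Y_n(\theta_1,\dots,\theta_r)$. The negligible events do not affect the $L^p$ norms, because $|Y_n(\vartheta)|\le C(n+\operatorname{tr}S)$ for the vectors $\vartheta$ considered here.

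If $r<d$, the difference $L=Y_n-Y_n(\theta_1,\dots,\theta_r)$ equals $\log(dP^{(d)}/dP^{(r)})$. It has the same law under $\mathbb P_0$ and $P^{(d)}$. We have $P^{(d)}(L<-x)\le e^{-x}$ and $P^{(r)}(L>x)\le e^{-x}$. Lemma A.4 gives $\mathbb P_0(|L|>x)\le Ce^{-x/2}+Ce^{-cn}$. With the crude bound above, $\|L\|_{L^p}\le C_p$, and (6) follows.

Finally, let $q=0$. We have $\tilde\ell_i'(\theta_i)=\delta_i/2+O(1)$, and $\tilde\ell_i''=O(n)$ near $\theta_i$. Thus $\tilde\ell_i(\vartheta_i)=\tilde\ell_i(\theta_i)+O_*(1)$, and Lemma A.3 gives (6) for $Y_n(\vartheta)$. Under the hypotheses of that lemma with $q=0$, we also have $\ell_i(\vartheta_i)=\tilde\ell_i(\vartheta_i)+O(1)$. This proves the last claim. ∎

### A.4 Time spent below the threshold

The remainder in (6) may depend on $\xi$. We use convexity to turn (6) into a pointwise bound on distribution functions. Ehrhard's inequality is applied to convex functions in a similar way by Paouris and Valettas (2018). Let $n_1=\min\mathcal N$ and $n_2=\max\mathcal N$.

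**Lemma A.5.** *For $n\in\mathcal N$, let $V_n$ be a convex function of $X$ such that $\|V_n-F(n)-\varsigma_n\xi\|_{L^{20}}\le C$ under $\mathbb P_0$, for some standard normal $\xi$. If $y=F(n_y)$ and $|n_y-n^*|\le\varepsilon n^*/2$, then*

$$
\sum_{n\in\mathcal N}\mathbb P_0(V_n<y)=n_y-n_1+O(1),\qquad \mathbb P_0(V_{n_1}\ge y)+\mathbb P_0(V_{n_2}<y)=O(b^{-2}).
$$

*Proof.* Let $\psi(x)$ be the $\Phi(x)$-quantile of $V_n$. Ehrhard's inequality, applied to the sublevel sets of $V_n$, shows that $\psi$ is convex. Hence $g(x)=\psi(x)-F(n)-\varsigma_nx$ is convex. The quantile coupling minimizes $L^{20}$ distance, so $\|g(\xi)\|_{L^{20}}\le C$.

A convex function satisfies $2g(x+t/2)-g(x+t)\le g(x)\le\frac12\{g(x-t)+g(x+t)\}$. Integrating over $0\le t\le1$ and using Hölder's inequality gives

$$
|g(x)|\le5\int_{x-1}^{x+1}|g|\le Ce^{(|x|+1)^2/40}.
$$

For $|x|\le3\sqrt{\log b}$, put $\zeta=C'e^{(|x|+2)^2/40}/\varsigma_n$, which tends to zero because $\varsigma_n\asymp\sqrt b$. For large $C'$ we have $\psi(x-\zeta)<F(n)+\varsigma_nx<\psi(x+\zeta)$. Consequently

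$$
\big|\mathbb P_0(V_n<F(n)+\varsigma_nx)-\Phi(x)\big|\le Cb^{-1/2}e^{-x^2/4}+Cb^{-2}. \tag{A.3}
$$

By monotonicity, (A.3) extends to all real $x$.

Let $x_n=(y-F(n))/\varsigma_n$ and $x_n^0=(n_y-n)F'(n_y)/\varsigma_{n_y}$. On the interval spanned by $\mathcal N$ we have $F'\asymp1$, $F''=O(1/b)$ and $\partial_n\varsigma_n=O(b^{-1/2})$. So $x_n$ and $x_n^0$ have the same sign, both have size comparable to $|n-n_y|/\sqrt b$, and they differ by $O((n-n_y)^2b^{-3/2})$.

It follows that the errors in (A.3) at the points $x_n$ sum to $O(1)$, and so do the differences $|\Phi(x_n)-\Phi(x_n^0)|$. The identity $\Phi(x)+\Phi(-x)=1$ gives $\sum_{n\in\mathcal N}\Phi(x_n^0)=n_y-n_1+O(1)$. This proves the first claim. The second is (A.3) at the two endpoints. ∎

Each $Y_n(\vartheta)$ is convex in $X$, being the logarithm of an average of exponentials of convex functions. The same holds after mixing over $\vartheta$.

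### A.5 A lower bound for all stopping rules

Let $\pi$ be a prior on strength vectors within a small fixed distance $\delta$ of $\rho$. A point mass is allowed. Draw the strengths from $\pi$ and the frame uniformly. Write $\bar{\mathbb P}_\tau$ for the resulting law, $\bar{\mathbb P}=\bar{\mathbb P}_0$, and $Y_n^\pi$ for the log-likelihood ratio of $n$ observations. Under $\bar{\mathbb P}$, the process $e^{-Y^\pi_n}$ is a martingale.

**Lemma A.6.** *Under Assumption 4.1, if $\delta$ is small enough and $w'=O(b)$, every $T$ with $\mathbb E_\infty T\ge\gamma$ satisfies*

$$
\int\mathcal D_{\rho'}(T)\,d\pi(\rho')\ge\sum_{n=0}^{w'-1}\bar{\mathbb P}(Y_n^\pi<b)-C .
$$

The classical change-of-measure argument (Lai, 1998) loses a term $\log b$, because an alarm could be attributed to any of about $b$ change-points. We avoid this loss by locating the change to within $O(1)$ from the data available at the alarm.

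*Proof.* Replacing $T$ by $T\wedge t$ for a large $t$ if necessary, we may assume $\mathbb E_\infty T<\infty$. As in the study of stationary delay (Pollak and Tartakovsky, 2009), randomize the change-point by setting

$$
\mathbb Q(\tau=t,\ \cdot\,)=\frac{\bar{\mathbb P}_t(\,\cdot\,,\ T>t)}{\mathbb E_\infty T},\qquad t\ge0.
$$

This is a probability measure, and $N=T-\tau$ satisfies $\mathbb E_{\mathbb Q}N\le\int\mathcal D_{\rho'}(T)\,d\pi$. Under $\mathbb Q$, the parameters and the post-change observations have law $\bar{\mathbb P}$ and are independent of $(\tau,x_1,\dots,x_\tau)$.

From now on $Y_n^\pi$ is computed from $x_{\tau+1},\dots,x_{\tau+n}$. Note that $N$ is a stopping time for $\mathcal G_n=\sigma(\tau,x_1,\dots,x_{\tau+n})$. It suffices to prove

$$
\mathbb E_{\mathbb Q}\,\#\{n:N\le n<w',\ Y_n^\pi<b\}\le C. \tag{A.4}
$$

*Step 1: very early alarms are rare.* Fix a small $\epsilon>0$ and let $n_-=\lceil k/\rho_1^2+4\epsilon b\rceil$. Let $n_0=\lfloor k/\rho_1^2-\epsilon b\rfloor$ if this is at least $\epsilon b$, and $n_0=0$ otherwise. Take $\delta$ so small that $|k/\rho_1'^2-k/\rho_1^2|\le\epsilon b/2$ on the support of $\pi$.

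Since $\mathbb P_\infty(Y^\pi_{n_0}\ge b/4)\le e^{-b/4}$, Lemma A.4 with $j=0$ gives $\bar{\mathbb P}(Y_{n_0}^\pi\ge b/4)\le Ce^{-cb}$. This is trivial if $n_0=0$.

Next, $\exp(Y^\pi_{n_-}-Y^\pi_{n_0})$ is a posterior average of likelihood ratios of $n_--n_0\le6\epsilon b+2$ new observations. For a small $\alpha>0$, the likelihood ratio of one observation has a bounded moment of order $1+\alpha$ under $\mathbb P_\infty$. By Jensen's inequality,

$$
\bar{\mathbb E}\exp\{\alpha(Y^\pi_{n_-}-Y^\pi_{n_0})\}\le e^{C(n_--n_0)},
$$

where $\alpha$ and $C$ do not depend on $\epsilon$. For small $\epsilon$ we conclude that $\bar{\mathbb P}(Y^\pi_{n_-}\ge b/2)\le Ce^{-cb}$. A change of measure now gives

$$
\mathbb Q(N\le n_-)\le Ce^{-cb}+\frac{e^{b/2}}{\mathbb E_\infty T}\sum_t\mathbb P_\infty(t<T\le t+n_-)\le Ce^{-cb}+n_-e^{-b/2}.
$$

This event contributes $o(1)$ to (A.4). It remains to consider $E=\{n_-<N<w'\}$.

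*Step 2: locating the change.* Let $L_0=\lfloor\epsilon b\rfloor$ and $L=n_--2L_0$. By Lemma A.2(a), there is $c_0>0$ such that the leading eigenvector of a fixed block of $L$ post-change observations satisfies $v^T\Sigma v\ge1+2c_0$ outside a negligible event.

Let $t_0$ be the largest multiple of $L_0$ not exceeding $T-L$, and let $v$ be the leading eigenvector of the block $x_{t_0+1},\dots,x_{t_0+L}$. Define

$$
\hat\tau\in\operatorname*{arg\,max}_{0\le j\le t_0}\ \sum_{t=j+1}^{t_0}\{(v^Tx_t)^2-1-c_0\},
$$

with $\hat\tau=0$ if $t_0<0$. This is a function of the data observed up to time $T$.

On $E$, the time $t_0$ is one of the first $\lceil w'/L_0\rceil=O(1)$ multiples of $L_0$ after $\tau$. By a union bound, we may analyze $\hat\tau$ with $t_0$ replaced by the $l$th such multiple, for a fixed $l$. Then, given $\tau$ and the parameters, $v$ is independent of $x_1,\dots,x_{t_0}$.

If $\hat\tau=\tau+j$ with $j>0$, the $j$ summands following $\tau$ have a nonpositive sum. When $v^T\Sigma v\ge1+2c_0$, a chi-square tail bound shows that this has probability at most $e^{-cj}$.

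If $\hat\tau=\tau-j$, the $j$ summands ending at $\tau$ have a nonnegative sum. The pre-change data need not be Gaussian under $\mathbb Q$. However, for every Borel set $B$,

$$
\mathbb Q\big(\tau\ge j,\ (x_{\tau-j+1},\dots,x_\tau)\in B\big)\le\frac{\sum_{t\ge j}\mathbb P_\infty(T>t-j)\,\mathbb P_\infty(B)}{\mathbb E_\infty T}=\mathbb P_\infty(B).
$$

Since $v$ is independent of $(\tau,x_1,\dots,x_\tau)$, this case also has probability at most $e^{-cj}$. Altogether,

$$
\mathbb Q(E,\ |\hat\tau-\tau|>x)\le Ce^{-cx}+Cb^{-2}.
$$

*Step 3: the likelihood ratio is large at the alarm.* Let $L_{t,T}$ be the mixture likelihood ratio of $x_{t+1},\dots,x_T$. Changing measure at time $T$, we have for $x\ge0$

$$
\mathbb Q(E,\ |\hat\tau-\tau|\le x,\ Y_N^\pi\le b-x)\le\frac1{\mathbb E_\infty T}\,\mathbb E_\infty\sum_{\substack{0\le t<T\\|t-\hat\tau|\le x}}L_{t,T}\mathbf 1\{L_{t,T}\le\gamma e^{-x}\}\le(2x+1)e^{-x}.
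$$

With Step 2, this gives $\mathbb Q(E,\ b-Y_N^\pi\ge x)\le Ce^{-cx}+Cb^{-2}$. For $x>b$ we use instead the bound $\mathbb Q(b-Y_N^\pi\ge x)\le e^{b-x}$, which follows from the martingale property. Integrating over $x$ yields

$$
\mathbb E_{\mathbb Q}[(b-Y_N^\pi)^+;E]\le C. \tag{A.5}
$$

*Step 4: little time is spent below $b$ afterwards.* Let $p_n$ be the conditional density of $x_{\tau+n+1}$ given $\mathcal G_n$. Let $\varphi$ be the $N(0,I_k)$ density, and let $d_n$ be the total variation distance between $p_n$ and $\varphi$. Put

$$
W_n=\log(1+e^{b-Y_n^\pi}),\qquad \lambda_n=(1+e^{Y_n^\pi-b})^{-1}.
$$

Since $e^{Y^\pi_n-Y^\pi_{n+1}}=(\varphi/p_n)(x_{\tau+n+1})$, Pinsker's inequality gives

$$
W_n-\mathbb E_{\mathbb Q}[W_{n+1}\mid\mathcal G_n]=\mathrm{KL}\big(p_n\,\|\,(1-\lambda_n)p_n+\lambda_n\varphi\big)\ge2\lambda_n^2d_n^2\ge\tfrac12d_n^2\,\mathbf 1\{Y_n^\pi<b\}.
$$

Sum from $n=N$ and use $W_n\ge0$ and (A.5). This shows that

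$$
\mathbb E_{\mathbb Q}\Big[\sum_{N\le n<w'}d_n^2\,\mathbf 1\{Y_n^\pi<b\};E\Big]\le2\,\mathbb E_{\mathbb Q}[W_N;E]\le C. \tag{A.6}
$$

It remains to bound $d_n$ from below for $n_-\le n<w'$. Let $v$ be the leading eigenvector of the first $n$ post-change observations. By Lemma A.2(a) and Markov's inequality, outside a negligible event the conditional probability of $v^T\Sigma v\ge1+c$ given $\mathcal G_n$ is at least $1/2$. Also $v^T\Sigma v\ge1$ always. Comparing the masses that $p_n$ and $\varphi$ give to $\{x:|v^Tx|>1\}$ shows that $d_n\ge c'$ outside a negligible event. Thus (A.6) implies (A.4). ∎

### A.6 Proofs of the theorems

The ARL bounds all follow from Lemmas 3.1 and 3.2. For $T^{\rm par}$, give each grid vector of length $j$ the weight $(2M)^{-j}$. These weights sum to at most one.

**Proof of Theorem 4.4.** Let $w'=\lceil C_0b\rceil$, and let $E=\{\mu_1\ge(1+\rho_1/2)w'\}$ for a block of length $w'$. Since $\mu_1\ge u_1^TSu_1$, we have $\mathbb P_0(E^c)\le e^{-cw'}$. For large $C_0$, the Gaussian norm bound gives $\mathbb P_\infty(E)\le e^{-2b}$. Hence

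$$
\mathbb P_0(Y_{w'}<b)\le\mathbb P_0(E^c)+e^b\,\mathbb P_\infty(E)\le Ce^{-cb}.
$$

By (3), $\mathcal D_\rho(T^{\rm mix})\le\sum_{n<w'}\mathbb P_0(Y_n<b)+o(1)$. By Lemma A.6 with $\pi$ the point mass at $\rho$, this sum is at most $\mathcal D_\rho^*+C$. ∎

**Proof of Theorem 4.5.** Since $\log n=\log b+O(1)$ on $\mathcal N$, Lemma 4.3 allows us to apply Lemma A.5 to $V_n=Y_n-\frac q2\log b$. Take $y=b-\frac q2\log b$. Because $F''=O(1/b)$,

$$
n_y=n^*-\frac{q\log b}{2\mathcal I^*}+O(1).
$$

Inequality (3) with $w'=n_2$ gives $\mathcal D_\rho^*\le\mathcal D_\rho(T^{\rm mix})\le n_y+O(1)$.

For $n<n_1$, the martingale property of $e^{-Y_n}$ and Markov's inequality give

$$
(1-e^{-1})\,\bar{\mathbb P}(Y_n\ge b)\le\bar{\mathbb P}(Y_{n_1}\ge b-1)=O(b^{-2}), \tag{A.7}
$$

where the last bound is Lemma A.5 at level $y-1$. Therefore $\sum_{n\le n_2}\bar{\mathbb P}(Y_n<b)=n_y+O(1)$. Lemma A.6 now gives the lower bound in (7).

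If $q=0$, Lemma 4.3 gives, for $n\in\mathcal N$,

$$
\mathbb P_0\Big(\sum_{i\le r}\ell_i(\theta_i)<b\Big)\le\mathbb P_0\big(Y_n(\theta_1,\dots,\theta_r)<b+C\big)+O(b^{-2}).
$$

Lemma A.5 with $y=b+C$, followed by (3), yields $\mathcal D_\rho(T^{\rm eig})\le n^*+O(1)$. The reverse inequality follows from (7). ∎

**Proof of Theorem 4.6.** The general formula and its optimality follow from (2) and Theorems 4.4 and 4.5.

If $k=o(b)$, then $r=d$ and $\mathcal I^*=\mathcal I+O(k/b)$. For $n\asymp b$, expanding $f$ gives

$$
F(n)=n\mathcal I-\sum_{i=1}^d\frac{k-i}2\log\frac{n\rho_i^2}{(k-i)(1+\rho_i)}+O\Big(\frac{k^2}n\Big).
$$

Thus $\mathcal In^*=b+\frac12\{kd-d(d+1)/2\}\log(b/k)+O(k)$, which proves parts 1 and 2.

For part 3, $f$ is continuous and homogeneous of degree one in $(n,m)$, so $n^*/b\to x$. The lower bound on $n^*$ stated after (5) gives $\mathcal Ix\ge1+\mathcal I\kappa_0/\rho_1^2>1$. ∎

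**Proof of Theorem 5.1.** The function $F$ is $Cn$-Lipschitz in the strengths near $\rho$. For small $\delta$, every $\rho'\in\mathcal R$ therefore satisfies $|n^*(\rho')-n^*|\le\varepsilon n^*/4$. The gaps between the spikes, and their separation from the threshold on $\mathcal N$, also persist. So the preceding lemmas hold uniformly on $\mathcal R$, with the same $\mathcal N$ and the same $r$.

*Upper bound.* For $i\le r$, let $\vartheta_i$ be the grid point nearest to $\theta_i$, so that $\vartheta_i=\theta_i+O(b^{-1/2})$. By Lemma 4.3, for $n\in\mathcal N$ we have

$$
\Psi_n\ge Y_n(\vartheta)-r\log(2M)-C
$$

with probability $1-O(b^{-2})$. Apply Lemma A.5 with $y=b+r\log(2M)+C=b+\frac r2\log b+O(1)$, and then use (3).

*Lower bound.* Let $\pi$ be uniform on a lattice $\mathcal L\subset\mathcal R$ of spacing $b^{-1/2}$, so that $|\mathcal L|\asymp b^{r/2}$. Write $Y_n^{\rho'}$ for the mixture statistic with strengths $\rho'$, and put $V_n=Y_n^\pi+\log|\mathcal L|$. If the true strengths are $\rho'\in\mathcal L$, then $V_n\ge Y_n^{\rho'}$ and

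$$
\mathbb E_0\,e^{(V_n-Y_n^{\rho'})/2}\le\sum_{\rho''\in\mathcal L}\mathbb E_0\,e^{(Y_n^{\rho''}-Y_n^{\rho'})/2}. \tag{A.8}
$$

Each summand is the Hellinger affinity of the mixture laws $P'$ and $P''$ with strengths $\rho'$ and $\rho''$. For any event $B$, it is at most $P'(B^c)^{1/2}+P''(B)^{1/2}$.

For $\rho''\ne\rho'$, choose a coordinate $i$ in which the two vectors differ most. Let $B$ be the event that $\mu_i$ is closer to $z(\rho_i')$ than to $z(\rho_i'')$. Since $z'\asymp n$, Lemma A.2(b) bounds the affinity by $C_p(\sqrt b\,|\rho'-\rho''|)^{-p}$ for every $p$. Taking $p>r$ shows that the sum in (A.8) is bounded for $n\in\mathcal N$.

Hence $\|V_n-Y_n^{\rho'}\|_{L^{20}}\le C$, and Lemma A.5 applies to $V_n$ under each $\rho'\in\mathcal L$. Take $y=b+\log|\mathcal L|$ and average over $\pi$. Using (A.7) with $Y_n^\pi$ for the terms $n<n_1$, we obtain

$$
\sum_{n\le n_2}\bar{\mathbb P}(Y_n^\pi<b)=\int\Big\{n^*(\rho')+\frac{r\log b}{2\mathcal I^*(\rho')}\Big\}\,d\pi(\rho')+O(1).
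$$

By Lemma A.6, the claimed inequality holds on average over $\pi$. It therefore holds for some $\rho'\in\mathcal L$. ∎
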